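# A Viscosity Method with Delayed Parallel Steps for a Generalized Equilibrium Problem and Strict Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the strong convergence theorem of Peng, Liou and Yao for the parallel viscosity method in Hilbert spaces to the case where the strict pseudocontractions are evaluated at outdated iterates. When the delayed residuals are applied to the current point, we prove strong convergence under explicit conditions that allow unbounded delays. For constant delays and constant parameters, apart from the viscosity weights, we find the exact convergence threshold, leaving only equality undecided. For delays bounded by a nondecreasing sequence $\{D_n\}$, some preassigned parameters give strong convergence for all problems and all such delays if and only if $\sum_n(D_n+1)^{-2}=\infty$. In this equivalence the relaxation weights must stay away from zero, and the resolvent parameters away from zero and infinity. For a second scheme, which averages the delayed points with nondegenerate weights, we characterize strong convergence whenever the indices of the points used tend to infinity.

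## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $F:C\times C\to\mathbb R$ and $\varphi:H\to\mathbb R\cup\{+\infty\}$, the generalized equilibrium problem of Flores-Bazán [1] asks for $x\in C$ with
$$F(x,y)+\varphi(y)\ge\varphi(x),\qquad\forall y\in C.\tag{1.1}$$
We write $\mathrm{GEP}(F,\varphi)$ for its solution set. For $0\le\varepsilon<1$, a mapping $T:C\to C$ is an $\varepsilon$-strict pseudocontraction [2] if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\varepsilon\|(I-T)x-(I-T)y\|^2,\qquad\forall x,y\in C.$$

Let $T_j$ be $\varepsilon_j$-strict pseudocontractions for $1\le j\le N$, and put $\varepsilon=\max_j\varepsilon_j$. Suppose that $\Omega=\bigcap_j\mathrm{Fix}(T_j)\cap\mathrm{GEP}(F,\varphi)$ is nonempty, and let $f$ be a contraction of $C$. Writing $S_r$ for the resolvent of (1.1), Peng, Liou and Yao [3] studied the iteration
$$u_n=S_{r_n}x_n,\qquad y_n=\gamma_nu_n+(1-\gamma_n)\sum_{j=1}^N\zeta_j^{(n)}T_ju_n,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)y_n.\tag{1.2}$$
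Their Theorem 3.1 gives strong convergence to $w=P_\Omega f(w)$. Its conditions on the parameters are that $\alpha_n\to0$ and $\sum\alpha_n=\infty$, that $\beta_n$ and $\gamma_n$ eventually stay in compact subsets of $(0,1)$ and $(\varepsilon,1)$, that $r_n$ and $\zeta_j^{(n)}$ stay away from zero, and that the successive differences of $\gamma_n,r_n,\zeta_j^{(n)}$ tend to zero.

Schemes of this kind have been refined in several ways. The technique of Maingé [4] removes conditions on successive differences. Sipoş [5] and Leuştean and Pinto [6] obtained rates of asymptotic regularity for parallel and for anchored iterations. Vanishing resolvent parameters and countable families are treated in [7, 8]. These schemes are synchronous. In (1.2), for instance, each step must wait for the slowest of the $N$ evaluations.

Delayed evaluations have been studied for other methods. Peng, Xu, Yan and Yin [9] and Heaton and Censor [10] proved weak convergence of fixed point iterations with delays at most $d$ and steps of order $1/d$. Hannah and Yin [11] obtained weak convergence results with unbounded delays. Combettes and Eckstein [12] proved strong convergence of a projective method with bounded delays. For finite-dimensional minimization, unbounded delays can be handled by averaging delayed points [13] or by adapting the steps [14]. We know of no earlier strong convergence theorem for the present problem with unbounded delays, and of no determination of how fast the delays may grow.

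In this paper the $j$th mapping is evaluated at $u_{\tau_j(n)}$, where $1\le\tau_j(n)\le n$. The middle step of (1.2) then has two natural forms:
$$y_n=u_n-(1-\gamma_n)\sum_{j=1}^N\zeta_j^{(n)}\big(u_{\tau_j(n)}-T_ju_{\tau_j(n)}\big),\tag{R}$$
$$y_n=\sum_{j=1}^N\zeta_j^{(n)}\big(\gamma_nu_{\tau_j(n)}+(1-\gamma_n)T_ju_{\tau_j(n)}\big).\tag{P}$$
The first uses delayed residuals, as in [9–11, 14], and the second uses delayed points, as in [13]. Both reduce to (1.2) when $\tau_j(n)=n$.

Section 3 contains a strong convergence theorem for each form. The theorem for (R) includes [3, Theorem 3.1]. Section 4 derives two thresholds for (R) and proves that they are sharp. In particular, for the parameter class described in the abstract, delays of order $\sqrt{n\log n}$ can be tolerated, while delays of order $\sqrt n\log n$ cannot.

## 2. Preliminaries

As in [3], the bifunction is assumed to satisfy:

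- (A1) $F(x,x)=0$ on $C$;
- (A2) $F(x,y)+F(y,x)\le0$ on $C\times C$;
- (A3) each $F(\cdot,y)$ is weakly upper semicontinuous;
- (A4) each $F(x,\cdot)$ is convex;
- (A5) each $F(x,\cdot)$ is lower semicontinuous.

We call the data *admissible* if, in addition, $\varphi$ is proper, lower semicontinuous and convex with $C\cap\operatorname{dom}\varphi\ne\emptyset$, each $T_j:C\to C$ is an $\varepsilon_j$-strict pseudocontraction, $\Omega\neq\emptyset$, and $f:C\to C$ has Lipschitz constant $\kappa<1$.

Put $B_j=(1-\varepsilon_j)(I-T_j)$. The inequality defining a strict pseudocontraction is equivalent to
$$\|B_jx-B_jy\|^2\le2\langle B_jx-B_jy,x-y\rangle.\tag{2.1}$$
Thus $I-B_j$ is nonexpansive, $B_j$ is 2-Lipschitz, and $\mathrm{Fix}(T_j)$ is closed and convex.

**Lemma 2.1** (see [3, Lemma 2.2]). *For admissible data, $x\in H$ and $r>0$, there is exactly one $u=S_rx\in C$ such that*
$$F(u,y)+\varphi(y)+\tfrac1r\langle y-u,u-x\rangle\ge\varphi(u),\qquad\forall y\in C.\tag{2.2}$$
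*The mapping $S_r$ is firmly nonexpansive, and $\mathrm{Fix}(S_r)=\mathrm{GEP}(F,\varphi)$ is closed and convex.*

*Proof.* The cited lemma gives these conclusions provided that, for each $x$ and $r$, some $y_0\in C\cap\operatorname{dom}\varphi$ satisfies
$$F(z,y_0)+\varphi(y_0)+\tfrac1r\langle y_0-z,z-x\rangle<\varphi(z)$$
for all $z\in C$ outside a bounded set. Any $y_0\in C\cap\operatorname{dom}\varphi$ has this property. Indeed, $\varphi(z)-F(z,y_0)\ge\varphi(z)+F(y_0,z)$. The right side is proper, lower semicontinuous and convex on $C$, so it has a continuous affine minorant, whereas the inner product tends to $-\infty$ quadratically. □

Consequently $\Omega$ is closed and convex, and there is a unique $w=P_\Omega f(w)$.

**Lemma 2.2.** *For admissible data and $\eta,r_*>0$, there is $M$ such that for all $x\in H$ and $r\ge r_*$,*
$$2\langle f(w)-w,x-w\rangle-(1-\kappa)\|x-w\|^2\le\eta+M\Big(\|x-S_rx\|^2+\sum_j\|B_jS_rx\|^2\Big).$$

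*Proof.* Suppose that $(x_k,r_k)$ violates the inequality with $M=k$, and put $u_k=S_{r_k}x_k$. The left side is positive, so $\{x_k\}$ is bounded. Hence $x_k-u_k\to0$ and $B_ju_k\to0$. Along a subsequence, $x_k$ and $u_k$ converge weakly to some $p\in C$. Applying (2.1) to $u_k$ and $p$ gives $B_jp=0$.

Let $p'=S_1p$. Adding two instances of (2.2) and using (A2), we get
$$\big\langle (x_k-u_k)/r_k-(p-p'),\,u_k-p'\big\rangle\ge0.$$
In the limit this gives $p=p'$, so $p\in\Omega$. But $2\langle f(w)-w,p-w\rangle\ge\eta$, which contradicts $w=P_\Omega f(w)$. □

The next lemma is a Lipschitz version of Krauss's representation of monotone operators by saddle functions [15].

**Lemma 2.3.** *Let $\mathcal M\subset H\times H$ be nonempty and monotone, with $\|a\|\le R$ for all $(u,a)\in\mathcal M$. Then some $F:H\times H\to\mathbb R$ satisfies (A1)–(A5) and $F(u,y)\ge\langle a,y-u\rangle$ for all $(u,a)\in\mathcal M$ and $y\in H$.*

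*Proof.* Define
$$L(x,y)=\sup\Big\{\sum_i\theta_i\langle a_i,y-u_i\rangle-R\Big\|x-\sum_i\theta_iu_i\Big\|\Big\},$$
where the supremum is over finite families $(u_i,a_i)\in\mathcal M$ and convex weights $\theta_i$. Let $(u,a)\in\mathcal M$. Clearly $L(u,y)\ge\langle a,y-u\rangle$. Since $\langle a_i,u-u_i\rangle\le\langle a,u-u_i\rangle$, we also have $L(y,u)\le\langle a,u-y\rangle$.

Each expression in the supremum is $R$-Lipschitz in $x$ and in $y$, so $L$ is finite and Lipschitz. It is convex in $y$, and mixing two families shows that it is concave in $x$. Therefore $F(x,y)=\frac12(L(x,y)-L(y,x))$ has the required properties. □

## 3. Strong Convergence Theorems

Let $\alpha_n,\beta_n,\gamma_n$ and $\mu_n=1-\alpha_n-\beta_n$ lie in $[0,1]$, let $r_n>0$, and let $\zeta_j^{(n)}\ge0$ with $\sum_j\zeta_j^{(n)}=1$. We consider
$$x_1\in C,\qquad u_n=S_{r_n}x_n,\qquad x_{n+1}=\alpha_nf(P_Cx_n)+\beta_nx_n+\mu_ny_n,\tag{3.1}$$
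with $y_n$ given by (R) or (P). The projection is needed only because (R) may leave $C$ when there are delays.

Put $\lambda_j^{(n)}=(1-\gamma_n)\zeta_j^{(n)}/(1-\varepsilon_j)$. A *task* is a pair $t=(n,j)$. It starts at $\tau_t=\tau_j(n)$, ends at $n_t=n$, and has weight $m_t=\mu_n\lambda_j^{(n)}$. Define
$$K_{it}=\begin{cases}1,&i=\tau_t,\\ \mu_i,&\tau_t<i\le n_t,\\0,&\text{otherwise},\end{cases}\qquad L_t=\sum_iK_{it},\qquad\Gamma_i=\sum_tK_{it}L_tm_t.$$
Thus $\Gamma_i$ counts the tasks in progress at time $i$, according to their weights and durations. We use the following conditions:

- (C1) $\sum\alpha_n=\infty$, and $\alpha_n\le\eta_n\min_j\lambda_j^{(n)}$ for some $\eta_n\to0$;
- (C2) $\limsup\beta_n<1$ and $\liminf r_n>0$;
- (C3) $\tau_j(n)\to\infty$ and $\sum_{i=\tau_j(n)}^n\alpha_i\to0$ for each $j$;
- (C4) $\limsup_i\Gamma_i/(\mu_i(2-\mu_i))<1$.

**Theorem 3.1.** *Let the data be admissible, and assume (C1)–(C4). Then the sequences $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$ generated by (3.1) and (R) converge strongly to $w=P_\Omega f(w)$.*

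*Proof.* After a translation we may assume $w=0$. Put $v=f(0)$. By (C1), $\alpha_n\to0$. Hence there are $\mu_*,r_*>0$ and $\vartheta\in(0,1)$ such that, for large $n$,
$$\mu_n\ge\mu_*,\qquad r_n\ge r_*,\qquad\Gamma_n\le\vartheta^2\mu_n(2-\mu_n).$$
The pointwise estimates below are asserted for large $n$, and $M$ denotes constants independent of $n$. By (C3), only finitely many tasks start before any given time.

*Step 1: an auxiliary sequence.* Following the perturbed iterate idea of [16], we apply each residual at the time its task starts. For $t=(n,j)$ put $b_t=B_ju_{\tau_t}$, and set
$$p_n=\sum_{\tau_t=n}m_tb_t,\qquad q_n=\sum_{\tau_t<n\le n_t}m_tb_t,\qquad z_n=x_n-q_n,$$
$$g_n=\mu_n(x_n-u_n)+p_n,\qquad h_n=f(P_Cx_n)-x_n.$$
Since $q_{n+1}=q_n+p_n-\sum_{n_t=n}m_tb_t$, the iteration gives
$$z_{n+1}=z_n-g_n+\alpha_nh_n,\qquad z_n=u_n+\frac{g_n-p_n-\mu_nq_n}{\mu_n}.\tag{3.2}$$
Define
$$G_n=\sum_{\tau_t=n}m_t\|b_t\|^2,\qquad E_n=\sum_t\frac{K_{nt}}{L_t}m_t\|b_t\|^2.$$
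By the Cauchy–Schwarz inequality,
$$(\|p_n\|+\mu_n\|q_n\|)^2\le\Gamma_nE_n\le\vartheta^2\mu_n(2-\mu_n)E_n.\tag{3.3}$$
In particular,
$$\|q_n\|^2+\|x_n-u_n\|^2+\|z_n-u_n\|^2\le M(E_n+\|g_n\|^2).\tag{3.4}$$

Firm nonexpansiveness gives $\langle x_n-u_n,u_n\rangle\ge0$. Together with (2.1), this yields $2\langle g_n,u_n\rangle\ge G_n$. Put $X_n=\sqrt{(2-\mu_n)/\mu_n}\,\|g_n\|$, so that $X_n\ge\|g_n\|$. From (3.2) and (3.3),
$$\begin{aligned}\|z_n-g_n\|^2&\le\|z_n\|^2-G_n-X_n^2+2\vartheta X_n\sqrt{E_n}\\&\le\|z_n\|^2-G_n+\vartheta E_n-(1-\vartheta)\|g_n\|^2.\end{aligned}\tag{3.5}$$

*Step 2: the viscosity term.* Put $\sigma=(1-\kappa)/4$ and fix $\eta>0$. We have
$$\langle h_n,x_n\rangle\le\langle v,x_n\rangle-4\sigma\|x_n\|^2,\qquad\|h_n\|^2\le2\|v\|^2+8\|x_n\|^2.$$
For every $\xi>0$,
$$2\langle h_n,z_n-g_n\rangle+\alpha_n\|h_n\|^2\le2\langle h_n,x_n\rangle+(\xi+\alpha_n)\|h_n\|^2+\xi^{-1}\|q_n+g_n\|^2.$$
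For small fixed $\xi$ and large $n$, the middle term on the right is at most $\eta/2+\sigma\|x_n\|^2$. We estimate the first term by Lemma 2.2 with $\eta/2$, and use (3.4) and $\|z_n\|^2\le2\|x_n\|^2+2\|q_n\|^2$. This bounds the right side by
$$\eta-\sigma\|x_n\|^2-\sigma\|z_n\|^2+M_\eta R_n,\qquad\text{where } R_n=E_n+\|g_n\|^2+\sum_j\|B_ju_n\|^2.$$
With (3.2) and (3.5), we obtain
$$\|z_{n+1}\|^2\le(1-\sigma\alpha_n)\|z_n\|^2-G_n+\vartheta E_n-(1-\vartheta)\|g_n\|^2+\alpha_n\big(\eta-\sigma\|x_n\|^2+M_\eta R_n\big).\tag{3.6}$$

*Step 3: weighted sums.* Let $\omega_n=\prod_{i\le n}(1-\sigma\alpha_i)^{-1}$, and put
$$A_l=\sum_{n\le l}\omega_n\alpha_n=\frac{\omega_l-1}\sigma,\qquad V_l=\sum_{n\le l}\omega_n\big(G_n+\|g_n\|^2+\alpha_n\|x_n\|^2\big),\qquad W_l=A_l+V_l.$$
Then $W_l\to\infty$, so any fixed finite number of terms contributes $o(W_l)$. By (C3), $\omega_{n_t}/\omega_{\tau_t}\to1$ as $n_t\to\infty$. Therefore
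$$\sum_{n\le l}\omega_nE_n\le\sum_{\tau_t\le l}\omega_{n_t}m_t\|b_t\|^2=\sum_{n\le l}\omega_nG_n+o(W_l).\tag{3.7}$$
It follows that $Y_n=E_n+\|g_n\|^2+\alpha_n^2\|h_n\|^2$ satisfies $\sum_{n\le l}\omega_nY_n=O(W_l)$.

For $t=(n,j)$ with $n$ large, (3.2) and (3.4) give
$$\|u_n-u_{\tau_t}\|\le M\sum_{i=\tau_t}^n\sqrt{Y_i}.$$
Since $K_{it}\ge\mu_*$ on this range and $B_j$ is Lipschitz,
$$\|B_ju_n\|^2\le2\|b_t\|^2+ML_t\sum_iK_{it}Y_i.$$
Multiply by $\omega_nm_t$ and sum. The ratios $\omega_{n_t}/\omega_i$ are bounded when $K_{it}\ne0$, and $\{\Gamma_i\}$ is bounded. Hence, by (3.7),
$$\sum_{n\le l}\omega_n\mu_n\sum_j\lambda_j^{(n)}\|B_ju_n\|^2\le O(W_l)+M\sum_{i\le l}\omega_i\Gamma_iY_i=O(W_l).$$
Condition (C1) now shows that
$$\sum_{n\le l}\omega_n\alpha_nR_n=o(W_l).\tag{3.8}$$

*Step 4: conclusion.* Multiply (3.6) by $\omega_n$ and sum. Using (3.7) and (3.8), we get
$$\omega_l\|z_{l+1}\|^2+\min\{1-\vartheta,\sigma\}V_l\le\eta A_l+o(W_l).$$
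As $\eta$ is arbitrary, the left side is $o(W_l)$. Thus $W_l=O(\omega_l)$, $V_l=o(\omega_l)$ and $z_l\to0$. By (3.7), $E_l\to0$, and then $q_l\to0$ by (3.3). Hence $x_l\to0$. Finally, $\|u_l\|\le\|x_l\|$, and (R) gives $y_l\to0$ because $\tau_j(l)\to\infty$. □

For (P), the delays do not restrict $\gamma_n$. They affect only the choice of $\alpha_n$.

**Theorem 3.2.** *Assume (C2), $\alpha_n<1$, $\alpha_n\to0$, $\inf_{j,n}\zeta_j^{(n)}>0$ and $\tau_j(n)\to\infty$, and let $\{\gamma_n\}$ lie in a compact subset of $(\varepsilon,1)$. Define*
$$\pi_1=1,\qquad\pi_{n+1}=\beta_n\pi_n+\mu_n\sum_j\zeta_j^{(n)}\pi_{\tau_j(n)}.$$
*Then the sequences generated by (3.1) and (P) converge strongly to $w$ for all admissible data and all $x_1\in C$ if and only if $\pi_n\to0$.*

*Proof.* For necessity, take $H=C=\mathbb R$, $F=0$, $\varphi=0$, $T_j=I$, $f=0$ and $x_1=1$. Then $w=0$ and $x_n=\pi_n$.

For sufficiency, assume again that $w=0$, and put $v=f(0)$. Write $\tau_j=\tau_j(n)$ and $y_{nj}=\gamma_nu_{\tau_j}+(1-\gamma_n)T_ju_{\tau_j}$. By (2.1) and Lemma 2.1, there is $c>0$ with
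$$\|y_{nj}\|^2\le\|x_{\tau_j}\|^2-\|x_{\tau_j}-u_{\tau_j}\|^2-c\|B_ju_{\tau_j}\|^2.\tag{3.9}$$
By induction, $x_n\in C$ and $\|x_n\|\le\max\{\|x_1\|,\|v\|/(1-\kappa)\}$. Put $s_n=\|x_n\|^2$, $s=\limsup s_n$, and
$$\bar x_n=\frac{\beta_nx_n+\mu_ny_n}{1-\alpha_n},\qquad\Delta_n=\sum_j\big(\|y_{nj}-\bar x_n\|^2+\|x_{\tau_j}-u_{\tau_j}\|^2+\|B_ju_{\tau_j}\|^2\big).$$
The variance identity for convex combinations and (3.9) give, for some $c'>0$ and large $n$,
$$(1-\alpha_n)\|\bar x_n\|^2\le\beta_ns_n+\mu_n\sum_j\zeta_j^{(n)}s_{\tau_j}-c'\Delta_n.$$
Expanding $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\bar x_n$ gives
$$s_{n+1}\le(1-\alpha_n)\|\bar x_n\|^2+\alpha_n\big(\kappa s_n+2\langle v,\bar x_n\rangle-(1-\kappa)\|\bar x_n\|^2\big)+O(\alpha_n^2).$$

All the points $x_{\tau_j}$ and $u_{\tau_j}$ lie within $O(\sqrt{\Delta_n})$ of $\bar x_n$. So the residual term in Lemma 2.2, taken at $x=\bar x_n$ and $r=r_{\tau_1}$, is $O(\Delta_n)$. After multiplication by $\alpha_n$, it is eventually absorbed by $c'\Delta_n$. Thus for every $\eta>0$ there is $n_0$ such that
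$$s_{n+1}\le\beta_ns_n+\mu_n\sum_j\zeta_j^{(n)}s_{\tau_j}+\alpha_n(\kappa s+\eta),\qquad n\ge n_0.$$
Every $\pi_n$ is positive, so we can choose $M$ with $s_n\le M\pi_n$ for $n\le n_0$. Induction gives $s_n\le\kappa s+\eta+M\pi_n$ for all $n$. Hence $s\le\kappa s+\eta$, and so $s=0$. The convergence of $u_n$ and $y_n$ follows from $\|u_n\|\le\|x_n\|$ and (3.9). □

*Remark 3.3.* The criterion can be met for any delays with $\tau_j(n)\to\infty$, without knowing them in advance. Take $\beta_n=\beta<1$ and $\alpha_n=(1-\beta)\hat\pi_n/2$, where
$$\hat\pi_n=\max\{\pi_n,\pi_{\tau_1(n)},\dots,\pi_{\tau_N(n)}\}\le1.$$
Then $\pi_{n+1}\le\hat\pi_n-(1-\beta)\hat\pi_n^2/2$, and the right side increases with $\hat\pi_n$ on $[0,1]$. Taking upper limits gives $\pi_n\to0$, and hence $\alpha_n\to0$.

## 4. Applications

We now apply Theorem 3.1 to bounded and to growing delays, and examine the sharpness of the resulting conditions. Throughout this section the iteration is (3.1) with (R).

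**Theorem 4.1.** *Let $\beta_n=\beta<1$, $\gamma_n=\gamma<1$, $r_n=r$ and $\zeta_j^{(n)}=\zeta_j>0$ be constant. Let $0\le\alpha_n<1-\beta$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For integers $d_j\ge0$, put*
$$\mu=1-\beta,\qquad\lambda_j=\frac{(1-\gamma)\zeta_j}{1-\varepsilon_j},\qquad\Theta=\sum_j\lambda_j(1+\mu d_j)^2.$$

1. *If $\Theta<1+\beta$ and $\tau_j(n)=\max\{1,n-d_j\}$, then $x_n\to w$ for all admissible data.*
2. *If $\Theta>1+\beta$, then for the same delays there are admissible data in $\mathbb R^2$ and a starting point with $\|x_n\|\to\infty$.*
3. *If $\sum_j\lambda_j(1+d_j)(1+\mu d_j)<1+\beta$, then $x_n\to w$ for all admissible data and all delays with $n-\tau_j(n)\le d_j$. For $\beta=0$, this is the threshold of (1) and (2).*

*Proof.* Conditions (C1)–(C3) are clear. In (1), for each $j$ and large $i$, one task starts at $i$ and $d_j$ tasks satisfy $\tau_t<i\le n_t$. Hence $\Gamma_i\to\mu\Theta$, which gives (C4). In (3), for each $j$ at most $1+d_j$ tasks have $K_{it}\ne0$. Each has $K_{it}\le1$, $L_t\le1+\mu d_j$ and $m_t\le\mu\lambda_j$, so (C4) holds again.

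For (2), take $H=C=\mathbb C$, $\varphi=0$, $f=0$ and $x_1=1$. For small $\omega>0$, put $\theta_j=(1+\mu d_j)\omega/\mu$ and $U_j=e^{\mathrm i\theta_j}$. Define $T_j$ by $B_jx=(1-U_j)x$. By (2.1), $T_j$ is an $\varepsilon_j$-strict pseudocontraction, and its only fixed point is $0$. Let
$$G(z)=\frac{\mu}{z-\beta}\Big(1-\sum_j\lambda_j(1-U_j)z^{-d_j}\Big).$$
At $z=e^{\mathrm i\omega}$ we have
$$\operatorname{Re}\frac\mu{z-\beta}=1-\frac{(1+\beta)\omega^2}{2\mu^2}+O(\omega^3),\qquad\frac{\mu z^{-d_j}}{z-\beta}=1-\mathrm i\theta_j+O(\omega^2).$$
Consequently, for small $\omega$,
$$\operatorname{Re}G(e^{\mathrm i\omega})=1+\frac{\omega^2}{2\mu^2}(\Theta-1-\beta)+O(\omega^3)>1.$$
By continuity we can fix $z$ with $|z|>1$, $|z-1|\le2\omega$ and $\operatorname{Re}G(z)>1$. Write $G=G(z)$, so that $G=1+O(\omega)$. The bifunction $F(x,y)=r^{-1}\langle(G-1)x,y-x\rangle$ satisfies (A1)–(A5), and we have $S_rx=x/G$ and $\Omega=\{0\}$.

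The ratios $\xi_n=x_{n+1}/x_n$ satisfy
$$\xi_n=\beta+\frac{\mu_n}G\Big(1-\sum_j\lambda_j(1-U_j)\prod_{i=\tau_j(n)}^{n-1}\xi_i^{-1}\Big).$$
For small $\omega$, induction shows that they are well defined, with $\xi_n=1-\alpha_n+O(\omega)$ and $|\xi_n|\ge\frac12\inf_i(1-\alpha_i)>0$, uniformly in $n$. For $n>d=\max_jd_j$, the constant sequence $z$ satisfies the same equation with $\mu$ in place of $\mu_n$. Subtracting gives
$$|\xi_n-z|\le O(\alpha_n)+O(\omega)\sum_{i=n-d}^{n-1}|\xi_i-z|.$$
For small $\omega$, taking upper limits yields $\xi_n\to z$. Hence $|x_n|\to\infty$. □

Call a choice of parameter sequences *regular* if $\inf\mu_n>0$ and $0<\inf r_n\le\sup r_n<\infty$. No monotonicity or slow variation is required.

**Theorem 4.2.** *Fix $N$ and $\varepsilon_1,\dots,\varepsilon_N$, and let $\{D_n\}$ be a nondecreasing sequence of nonnegative integers. The following are equivalent.*

*(a) $\sum_n(D_n+1)^{-2}=\infty$.*

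*(b) There is a regular choice of parameters such that $x_n\to w$ strongly for all admissible data in every Hilbert space, all $x_1\in C$, and all delays with $n-\tau_j(n)\le D_n$.*

*If (a) fails, then every regular choice fails for some problem with $C$ bounded, $\varphi=0$, $f$ constant, and all $T_j$ equal to one contraction.*

*Proof that (a) implies (b).* Fix $\beta_n=\beta\in[0,1)$, $r_n=r>0$ and $\zeta_j^{(n)}=1/N$. Let $\ell_n=(D_{2n}+1)^{-2}$ if $D_n\le n/2$, and $\ell_n=0$ otherwise. By monotonicity, $\sum(D_{2n}+1)^{-2}=\infty$. The omitted terms are at most $4/n^2$, so $\sum\ell_n=\infty$. Put
$$1-\gamma_n=\frac{(1-\varepsilon)(1-\beta)}4\,\ell_n,\qquad\alpha_n=\frac{(1-\beta)\ell_n}{2(1+\ell_1+\dots+\ell_n)}.$$
Then $\mu_n\ge(1-\beta)/2$ and (C2) holds, and (C1) follows from the Abel–Dini theorem.

When $\ell_n=0$, we may reset $\tau_j(n)=n$ without changing the iteration. When $\ell_n>0$, we have $\tau_j(n)\ge n/2$, and so $\sum_{i=\tau_j(n)}^n\ell_i\le(D_n+1)^{-1}\le1$. This gives (C3).

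If $t=(n,j)$ and $K_{it}m_t\ne0$, then $i\le n\le2i$ and $n-i\le D_n\le D_{2i}$. There are at most $D_{2i}+1$ such $n$. For each of them, $L_t\le D_{2i}+1$ and $\ell_n\le(D_{2i}+1)^{-2}$. Hence $\Gamma_i\le(1-\beta)/4\le\mu_i/2$, and Theorem 3.1 applies. □

For the converse, we make the resolvent move a bump function along the real line at a square-summable speed, while the delayed step restores the norm lost to the viscosity term. The use of slowly traversed curves on a sphere to prevent strong convergence goes back to Genel and Lindenstrauss [17] and Hundal [18]; see also Bauschke and Tung [19].

*Proof that (b) implies (a), and of the last assertion.* Suppose that $\sum(D_n+1)^{-2}<\infty$. Fix parameters with $\mu_n\ge\mu_*>0$ and $0<r_*\le r_n\le r^*$, and put $\lambda_n=1-\gamma_n$. We use the same mapping and the same delay for every $j$.

*Step 1: a scalar test.* Take $C=[0,1]$, $F=0$, $\varphi=0$, $T_j=0$, $f=1$ and no delay. Then $w=0$ and
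$$x_{n+1}-x_n=\alpha_n(1-x_n)-\mu_n\lambda_nx_n.$$
If $x_n\not\to0$, we are done. Otherwise $0\le x_n\le1/33$ from some index $n_0$ on, and summation gives
$$\sum_{i=l}^n\Big(\alpha_i-\frac{\mu_i\lambda_i}{32}\Big)\le\frac1{32},\qquad n\ge l\ge n_0.\tag{4.1}$$

*Step 2: the curve and its speed.* Let $H=L^2(\mathbb R)$, $C=\{x:x\ge0,\ \|x\|\le1\}$, $\varphi=0$ and $f=0$. Fix a smooth even function $\psi\ge0$ of norm one, supported in $[-\frac12,\frac12]$ and nonincreasing on $[0,\infty)$. Put
$$e(t)=\psi(\cdot-t),\qquad k(s)=\langle e(0),e(s)\rangle.$$
Then $e(t)\perp e'(t)$ and $\|e''(t)\|=\|\psi''\|$. Since $\psi$ is a superposition of indicators of symmetric intervals, $k$ is nonincreasing on $[0,\infty)$. It vanishes on $[1,\infty)$. As $k''(0)<0$, there is $k_0>0$ with $1-k(s)\ge k_0s^2$ on $[0,3]$.

Define the constants
$$\theta=\frac1{1+\mu_*/4},\qquad A=\frac{(1-\theta)r_*}4,\qquad K=\frac{144(r^*)^2\|\psi''\|}{1-\theta},\qquad K'=K+2(r^*)^2\|\psi''\|,$$
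$$M_1=\frac{8K'}{r_*},\qquad M_2=M_1\Big(1+\frac{2\|\psi''\|}{k_0}\Big),\qquad M_3=K'+r^*M_2.$$
Choose $\eta>0$ with $\eta^2\le k_0/2$ and $5\eta\le\log2$. Let $\bar c\in(0,1/(24r^*)]$ be small. Every smallness requirement on $\bar c$ below depends only on $\psi,\mu_*,r_*,r^*$.

For $i\ge0$, let $N_i$ be the least $n$ with $D_n\ge2^{i+3}/(A\bar c)$. Interchanging the order of summation gives
$$\sum_i4^{-i}(N_i-1)\le\text{const}\cdot\sum_n(D_n+1)^{-2}<\infty.$$
Let $I_0=(-\infty,0]$. To its right, place successive closed intervals $I_1,I_2,\dots$, where $I_i$ has length $8r^*2^{-i}\bar cN_i$ and is preceded by a gap of length $(\log2)/\eta$. Define $c=2^{-i}\bar c$ on $I_i$, and interpolate $\log c$ linearly across the gaps.

Then $c$ is nonincreasing, $\log c$ is $\eta$-Lipschitz, and $\int_0^\infty c<\infty$. In particular, $c$ changes by a factor of at most $2$ on any interval of length $5$.

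*Step 3: the bifunction.* Let $\mathcal M$ consist of all pairs
$$u=\rho e(t),\qquad a=\rho\big(-c(t)e'(t)+M_2c(t)^2e(t)+\nu\big),\tag{4.2}$$
where $0\le\rho\le1$, $t\in\mathbb R$, and
$$\nu\perp e(t),e'(t),\qquad\|\nu\|\le M_1c(t)^2,\qquad\nu=0\text{ on }(t+2,\infty).$$

We show that $\mathcal M$ is monotone. Take two such pairs with $s=t_2-t_1\ge0$, and write $c_i=c(t_i)$. The terms containing $e'$ contribute $-\rho_1\rho_2(c_1-c_2)k'(s)\ge0$ to $\langle a_1-a_2,u_1-u_2\rangle$. Since $c_1^2\rho_1^2+c_2^2\rho_2^2\ge2c_1c_2\rho_1\rho_2$, the other terms contribute at least $\rho_1\rho_2$ times
$$M_2\big[2c_1c_2(1-k(s))-(c_1-c_2)^2k(s)\big]-\langle\nu_1,e(t_2)\rangle-\langle\nu_2,e(t_1)\rangle.\tag{4.3}$$

If $s\le3$, then $c_2\ge c_1/2$ and $c_1-c_2\le\eta sc_1$, so the square bracket is at least $k_0c_1^2s^2/2$. By Taylor's formula and orthogonality, each of the two inner products is at most $M_1\|\psi''\|c_1^2s^2/2$. If $s>3$, then $k(s)=0$, the first inner product vanishes, and the second is at most $M_1c_2^2$. In both cases (4.3) is nonnegative.

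Thus $\mathcal M$ is monotone, and its range is bounded. Let $F$ be the bifunction of Lemma 2.3, restricted to $C\times C$. Since $(0,0)\in\mathcal M$, we have $0\in\mathrm{GEP}(F,0)$. If $N_C(u)$ denotes the normal cone of $C$ at $u$, then (2.2) shows that
$$(u,a)\in\mathcal M,\quad x-u-ra\in N_C(u)\quad\Longrightarrow\quad S_rx=u.\tag{4.4}$$

*Step 4: one resolvent step.* For $0<m\le2$, say that $x$ has *type* $(m,s)$ if $x=m(e(s)+R)-Z$, where
$$\|R\|\le Kc(s)^2,\qquad R=0\text{ on }(s+1,\infty),\qquad Z\ge0,\qquad Z=0\text{ on }(s-1,\infty).$$
We claim that for such $x$ and $r\in[r_*,r^*]$, we have $S_rx=\rho e(t)$ with
$$\frac{r_*c(s)}4\le t-s\le2r^*c(s),\qquad1\ge\rho\ge\min\{1,(1-M_3c(s)^2)m\}\ge\frac m2.\tag{4.5}$$

Put $P=m(e(s)+R)$ and $J=[s+rc(s)/4,\ s+2rc(s)]$. For $t\in J$, Taylor's formula gives
$$\|P/m-e(t)+(t-s)e'(t)\|\le K'c(s)^2.\tag{4.6}$$
Define
$$\rho(t)=\min\Big\{1,\frac{\langle P,e(t)\rangle}{1+rM_2c(t)^2}\Big\},\qquad\Phi(t)=\frac{\langle P,e'(t)\rangle}{\|\psi'\|^2}+rc(t)\rho(t).$$
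For small $\bar c$, the number $\rho(t)$ satisfies the bounds in (4.5), and $\rho(t)\le3m/2$. Moreover,
$$\Phi(t)/m=-(t-s)+rc(s)\rho(t)/m+O(c(s)^2).$$
Hence $\Phi$ is positive at the left end of $J$ and negative at the right end. Choose a zero $t$, and put $\rho=\rho(t)$.

Let $r\rho\nu$ be the component of $P$ orthogonal to $e(t)$ and $e'(t)$. By (4.6),
$$\|\nu\|\le2K'c(s)^2/r_*\le M_1c(t)^2,$$
and $\nu$ vanishes on $(t+2,\infty)$. For the corresponding pair (4.2), we have $P-u-ra=\xi e(t)$, where $\xi\ge0$ and $\xi=0$ unless $\rho=1$. This vector belongs to $N_C(u)$. So does $-Z$, because $Z\ge0$ and $\langle Z,u\rangle=0$. The claim follows from (4.4).

*Step 5: the mapping and the orbit.* Put $s_1=-6-8r^*\bar cN_0$. Choose $s^*\ge5$, then $n_1\ge n_0$, and then $\delta$, so that
$$\frac{2M_3}A\int_{s^*}^\infty c\le\frac14,\qquad s_1+(n_1-1)Ac(s^*)\ge s^*,\qquad4\delta=(\mu_*/4)^{n_1}.$$
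Let $V$ be translation to the right by $4$, and let $Q$ be the projection onto the ball of radius $\delta$ about $0$. Set
$$\chi(x)=\min\{1,\|x\mathbf 1_{(0,\infty)}\|/\delta\},\qquad Tx=\tfrac12x+\tfrac18\chi(x)VQx.$$
The mapping $x\mapsto\chi(x)VQx$ is 2-Lipschitz. So $T$ is a $\frac34$-contraction, it maps $C$ into $C$, and $T0=0$. With $T_j=T$, the data are admissible and $\Omega=\{0\}$.

Start at $x_1=e(s_1)$, which has type $(1,s_1)$. We choose the delays inductively so that each $x_n$ has a type $(m_n,s_n)$ with
$$m_n\ge2\delta,\qquad Ac(s_i)\le s_{i+1}-s_i\le4r^*c(s_i)\quad(i<n).\tag{4.7}$$
Suppose that this holds up to $n$. By Step 4, $u_i=\rho_ie(t_i)$ with $\rho_i\ge\delta$ for all $i\le n$.

If $s_n<-1$, take $\tau(n)=n$. Then $\chi(u_n)=0$, so $y_n=(1-\lambda_n/2)u_n$. In this case put $t'=t_n$.

If $s_n\ge-1$, let $\tau=\tau(n)$ be the least index with $s_\tau\ge s_n-4$. Then $2\le\tau\le n$ and $s_n-5\le s_{\tau-1}<s_n-4$. By (4.5) and (4.7), the point $t'=t_\tau+4$ satisfies
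$$r_*c(s_n)/4\le t'-s_n\le12r^*c(s_n),$$
and we have
$$y_n=\rho_ne(t_n)+\tfrac18\lambda_n\chi(u_\tau)\delta\,e(t')-\tfrac12\lambda_nu_\tau.$$
Here $u_\tau\ge0$ vanishes on $(s_n-3,\infty)$.

Write $x_n=m_n(e(s_n)+R_n)-Z_n$ as in Step 4. In both cases,
$$x_{n+1}=p_0(e(s_n)+R_n)+p_1e(t_n)+p_2e(t')-Z_{n+1},$$
where $Z_{n+1}\ge0$ vanishes on $(s_n-1,\infty)$, and
$$p_0=\beta_nm_n,\qquad\mu_*m_n/4\le p_1\le\mu_n,\qquad0\le p_2\le p_1/8.$$
Define
$$m_{n+1}=p_0+p_1+p_2,\qquad s_{n+1}=\frac{p_0s_n+p_1t_n+p_2t'}{m_{n+1}}.$$
Then $m_{n+1}\le2$ and $p_0/m_{n+1}\le\theta$. It follows that
$$Ac(s_n)\le s_{n+1}-s_n\le\big(2+\tfrac{12}8\big)r^*c(s_n)\le4r^*c(s_n).$$

Define $R_{n+1}$ by $x_{n+1}=m_{n+1}(e(s_{n+1})+R_{n+1})-Z_{n+1}$. It vanishes on $(s_n+1,\infty)$. In the Taylor expansion about $s_{n+1}$, the first-order terms cancel. So, for small $\bar c$,
$$\|R_{n+1}\|\le\big(\theta K+72(r^*)^2\|\psi''\|\big)c(s_n)^2=\frac{1+\theta}2Kc(s_n)^2\le Kc(s_{n+1})^2.$$
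Thus $x_{n+1}$ has type $(m_{n+1},s_{n+1})$.

It remains to show that $m_{n+1}\ge2\delta$. Since $m_{i+1}\ge\mu_*m_i/4$, we have $m_i\ge4\delta$ for $i\le\min\{n+1,n_1\}$. So assume $n\ge n_1$. For $n_1\le i\le n$, the choice of $n_1$ gives $s_i\ge s^*\ge5$. Hence $u_{\tau(i)}$ is supported in $(0,\infty)$, and $\chi(u_{\tau(i)})=1$. By (4.5),
$$m_{i+1}=\beta_im_i+\mu_i\rho_i+\frac{\mu_i\lambda_i\delta}8\ge\min\{m_i,4\delta\}-4\delta\Big(\alpha_i-\frac{\mu_i\lambda_i}{32}+M_3c(s_i)^2\Big).$$
Also $c(s_i)^2\le\frac2A\int_{s_i}^{s_{i+1}}c$. Sum from the last $l\in[n_1,n]$ with $m_l\ge4\delta$, and use (4.1) and the choice of $s^*$. This gives
$$m_{n+1}\ge4\delta\big(1-\tfrac1{32}-\tfrac14\big)\ge2\delta,$$
which completes the induction. In particular, $\|x_n\|\ge\|u_n\|\ge\delta$ for all $n$, while $w=0$.

*Step 6: the size of the delays.* Only the indices with $s_n\ge-1$ need to be checked. By (4.7),
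$$n-\tau(n)\le\frac4{Ac(s_n)},\qquad n\ge\frac1{8r^*}\int_{s_1}^{s_n}\frac{dt}{c(t)}.$$
Let $i\ge1$ be the largest index with $s_n>\max I_i$, and let $i=0$ if there is none. The second inequality gives $n\ge N_i$, by the length of $I_i$ when $i\ge1$ and by the choice of $s_1$ when $i=0$. Since $c(s_n)\ge2^{-i-1}\bar c$, we conclude that
$$n-\tau(n)\le\frac{2^{i+3}}{A\bar c}\le D_n.$$
Thus the chosen parameters fail for delays bounded by $\{D_n\}$. □

*Remark 4.3.* (1) Without delays, $\Gamma_n=\mu_n\sum_j\lambda_j^{(n)}$. The hypotheses of [3, Theorem 3.1] give $\inf_{j,n}\lambda_j^{(n)}>0$ and $\sup_n\sum_j\lambda_j^{(n)}<1$, so that theorem is a special case of Theorem 3.1.

(2) We claim no novelty for removing the conditions on successive differences in the synchronous case; see [4]. Likewise, for $d_j=0$, the bound $\Theta<1+\beta$ corresponds to the enlarged step range known for relaxed forward–backward splitting [20]. The contribution here is the treatment of delays and the sharpness of the resulting conditions.

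(3) For fixed $\beta$ and a common delay $d$, Theorem 4.1 forces $1-\gamma=O(d^{-2})$. Thus the steps of order $1/d$ used in [9, 10] do not carry over to (3.1) with (R) and a general equilibrium resolvent.

(4) Theorem 4.1 does not decide the case $\Theta=1+\beta$, nor the exact threshold for variable delays when $\beta>0$. The necessity in Theorem 4.2 concerns (R) with regular parameters fixed in advance. By Remark 3.3, there is no such growth restriction for (P) when $\alpha_n$ is adapted to the delays.

## References

[1] F. Flores-Bazán, "Existence theorems for generalized noncoercive equilibrium problems: the quasi-convex case," *SIAM Journal on Optimization*, vol. 11, pp. 675–690, 2000.

[2] F. E. Browder and W. V. Petryshyn, "Construction of fixed points of nonlinear mappings in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 20, pp. 197–228, 1967.

[3] J.-W. Peng, Y.-C. Liou, and J.-C. Yao, "An iterative algorithm combining viscosity method with parallel method for a generalized equilibrium problem and strict pseudocontractions," *Fixed Point Theory and Applications*, vol. 2009, Article ID 794178, 2009.

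[4] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[5] A. Sipoş, "Effective results on a fixed point algorithm for families of nonlinear mappings," arXiv:1606.03895.

[6] L. Leuştean and P. Pinto, "Rates of asymptotic regularity for the alternating Halpern-Mann iteration," arXiv:2206.02226.

[7] "Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations," arXiv:2612.09454.

[8] "Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems," arXiv:2612.42517.

[9] Z. Peng, Y. Xu, M. Yan, and W. Yin, "ARock: an algorithmic framework for asynchronous parallel coordinate updates," *SIAM Journal on Scientific Computing*, vol. 38, pp. A2851–A2879, 2016.

[10] H. Heaton and Y. Censor, "Asynchronous sequential inertial iterations for common fixed points problems with an application to linear systems," *Journal of Global Optimization*, vol. 74, pp. 95–119, 2019.

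[11] R. Hannah and W. Yin, "On unbounded delays in asynchronous parallel fixed-point algorithms," *Journal of Scientific Computing*, vol. 76, pp. 299–326, 2018.

[12] P. L. Combettes and J. Eckstein, "Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions," *Mathematical Programming*, vol. 168, pp. 645–672, 2018.

[13] K. Mishchenko, F. Iutzeler, and J. Malick, "A distributed flexible delay-tolerant proximal gradient algorithm," *SIAM Journal on Optimization*, vol. 30, pp. 933–959, 2020.

[14] X. Wu, S. Magnússon, H. R. Feyzmahdavian, and M. Johansson, "Delay-adaptive step-sizes for asynchronous learning," in *Proceedings of the 39th International Conference on Machine Learning*, 2022.

[15] E. Krauss, "A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions," *Nonlinear Analysis*, vol. 9, pp. 1381–1399, 1985.

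[16] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM Journal on Optimization*, vol. 27, pp. 2202–2229, 2017.

[17] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.

[18] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[19] H. H. Bauschke and Tran Thanh Tung, "Cesàro means of firmly nonexpansive iterates need not converge strongly," arXiv:2605.25491.

[20] P. Giselsson, "Nonlinear forward-backward splitting with projection correction," *SIAM Journal on Optimization*, vol. 31, pp. 2199–2226, 2021.
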